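# Structured Bandits with Finite-Variance Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-armed, linear and Lipschitz bandits, noise with finite variance permits the same regret rate as Gaussian noise. We ask whether this holds for every class of mean reward functions, and show that it does not. We construct a stochastic bandit problem whose minimax regret is $\tilde O(\sqrt T)$ under Gaussian noise and $\tilde\Omega(T^{2/3})$ under noise of variance at most one. We then determine the largest possible loss in general. If the Gaussian regret has exponent $\beta\in[0,1]$ and the noise has a bounded moment of order $p\ge2$, the regret exponent is at most
$$\min\Big\{\beta+\frac{1-\beta}{2p-1},\ \frac{2\beta}{1+\beta}\Big\},$$
and this value is attained for every $\beta$ and $p$. Thus polylogarithmic regret always survives under finite variance, while no finite number of moments preserves an exponent in $(0,1)$ for all classes. Even sub-Gaussian noise is harder than Gaussian noise, by a worst-case factor of $\Theta(\sqrt{\log T})$.

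## 1 Introduction

In a structured stochastic bandit problem, an agent repeatedly pulls an arm and observes a noisy reward. The mean rewards are unknown but belong to a known class of functions, so one arm can carry information about others. Most guarantees for this problem assume Gaussian or sub-Gaussian noise. Bubeck et al. (2013) showed that for finitely many unrelated arms, a bound on the variance gives regret of the same order. Similar results have since been proved for many other classes, each with its own robust estimator and analysis.

These results suggest that finite variance might be as good as Gaussian noise for every class. We describe two settings in which such a principle would be useful.

**Revenue Optimization.** When the reward of an ad is the revenue it brings, a noticeable part of the mean may come from rare large purchases. The noise is then skewed, and its shape differs between ads. A platform that has a good policy for light-tailed rewards would like to reuse it without designing a new estimator.

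**Transfer of Guarantees.** Gaussian noise has an explicit likelihood, which simplifies the analysis of algorithms. Lower bounds are often easier when the noise can be chosen freely. A general comparison would say how much of a result in one model carries over to the other.

We show that the principle is false, and we determine exactly how much the regret exponent can deteriorate.

### 1.1 Problem Formulation

Let $\mathcal A$ be a countable set of arms and $\mathcal F$ a known class of functions $f:\mathcal A\to[-1,1]$. An instance consists of some $f\in\mathcal F$ and a zero-mean noise distribution for each arm. A pull of arm $a$ returns $f(a)+\xi$, where $\xi$ is a fresh sample from that arm's noise distribution. The gap of $a$ is $g(a)=\sup f-f(a)$. A policy that pulls $a_1,\dots,a_T$ has regret $\mathbf E\sum_{t\le T}g(a_t)$. Policies may be randomized and may depend on $T$.

We write $\mathsf{Reg}_T(\mathcal F,\mathsf G)$ for the minimax regret when all noise is $N(0,1)$. We write $\mathsf{Reg}_T(\mathcal F,\psi)$ for the minimax regret when the noise distributions are unknown and satisfy $\mathbf E\,\psi(|\xi|)\le1$. For $x\ge1$, the *truncation level* $H(x)\ge1$ is the positive solution $y$ of $\psi(y)=xy$. We consider three choices of $\psi$.

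| Noise | $\psi(y)$ | $H(x)$ |
|---|---|---|
| $p$-th moment, $p\ge2$ | $y^p$ | $x^{1/(p-1)}$ |
| Sub-exponential | $e^{y/2}-1$ | $\Theta(\log x)$ |
| Sub-Gaussian | $e^{y^2/4}-1$ | $\Theta(\sqrt{\log x})$ |

In the first case we write $\mathsf{Reg}_T(\mathcal F,p)$. The last model contains every 1-sub-Gaussian distribution, and all its members are $O(1)$-sub-Gaussian.

Each $\psi$ is convex and satisfies $\psi(1)\le1\le\psi(2)$, and $\psi(y)/y$ is increasing. Consequently,
$$\mathbf E|\xi|\le2,\qquad \mathbf E\big[|\xi|\,\mathbf 1\{|\xi|>H(x)\}\big]\le 1/x. \tag{1}$$
Logarithms are natural, and $\tilde O,\tilde\Omega$ hide powers of $\log T$.

**Choice of Comparison.** We keep $\mathcal F$ fixed and change only the noise. In our results on exponents, $\mathcal F$ does not depend on $T$. The noise distributions may differ between arms, as in Bubeck et al. (2013), but they do not change over time.

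### 1.2 Related Work

**Heavy Tails in Specific Classes.** Medina and Yang (2016) obtained $\tilde O(T^{3/4})$ regret for linear bandits with finite variance. Shao et al. (2018) improved this to $\tilde O(\sqrt T)$, and Tajdini et al. (2025) sharpened the dimension dependence for lower moments. The light-tailed exponent is also recovered under finite variance for Lipschitz bandits (Lu et al., 2019), generalized linear bandits (Xue et al., 2023) and classes of bounded eluder dimension (Ye et al., 2025). To our knowledge, no class was known for which a moment of order $p\ge2$ leads to a worse exponent.

**Arbitrary Function Classes.** The bounds of Foster et al. (2021) apply to general models, but their upper and lower bounds need not match. Hanneke and Wang (2024) characterize learnability under bounded noise and extend the characterization to unbounded and Gaussian noise. Their query bounds can be exponentially far apart, so they do not compare rates. Brukhim et al. (2025) study the effect of the Gaussian variance, and point out that noise models between the noiseless and the arbitrary one remain largely unaddressed.

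**Black-Box Reductions.** Zhong et al. (2021) replace each reward by a mean of medians, which has polylogarithmic overhead for symmetric noise. Our lower bound shows that no reduction valid for all classes has such an overhead for skewed noise. Sinha et al. (2021) run a bandit policy on the outputs of the linear Bernoulli factory of Huber (2016), and charge each simulated round for its expected number of real pulls. Algorithm 1 uses this wrapper and accounting. We also use Poisson acceptance tests (Beskos et al., 2006; Dughmi et al., 2017) and randomized multilevel estimation (Rhee and Glynn, 2015).

**Query Complexity.** Gavinsky et al. (2019) and Ben-David and Blais (2020) showed that many weak observations can be far more useful than a few exact ones when the goal is a string weakly correlated with a hidden string. Our hard instances use a goal of this kind, together with the rare large rewards familiar from Bubeck et al. (2013).

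### 1.3 Our Contributions

**The Worst-Case Exponent.** For $\beta\in[0,1]$ and $p\ge2$, let $\kappa=\min\{\beta,\frac1{2p-2}\}$ and
$$\gamma(\beta,p)=\frac{\beta+\kappa}{1+\kappa}=\min\Big\{\beta+\frac{1-\beta}{2p-1},\ \frac{2\beta}{1+\beta}\Big\}.$$

**Theorem 1.** *Every class with $\mathsf{Reg}_T(\mathcal F,\mathsf G)=\tilde O(T^\beta)$ satisfies $\mathsf{Reg}_T(\mathcal F,p)=\tilde O(T^{\gamma(\beta,p)})$. For each $\beta$, there is one such class with $\mathsf{Reg}_T(\mathcal F,p)=\tilde\Omega(T^{\gamma(\beta,p)})$ for all $p\ge2$.*

For example, $\sqrt T$ can become $T^{2/3}$ under a variance bound and $T^{4/7}$ under a fourth-moment bound.

**Two Reductions.** Each branch of the minimum comes from a black-box reduction to Gaussian noise. The overhead of the first depends on the tails. The overhead of the second depends on the regret of the simulated policy. The second shows that finite variance at most squares the regret, up to logarithmic factors.

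**Light Tails.** We determine the worst-case cost of sub-Gaussian and sub-exponential noise up to constants. The factors are $\Theta(\sqrt{\log T})$ and $\Theta(\log T)$, respectively.

### 1.4 Outline

Section 2 explains where simple reductions lose. Section 3 presents the lower bound, and Section 4 the first reduction. Section 5 treats small regret and light tails. Complete proofs are in the supplementary material.

## 2 Performance of Existing Reductions

This section is informal and is not used in the proofs. Suppose a policy has regret $\sqrt n$ over $n$ rounds of light-tailed rewards, and the real noise has variance one. If each of its rounds costs $M$ real pulls, then $T=nM$ and the regret is $M\sqrt n$.

Medians are cheap, but the median of a skewed distribution can differ from its mean by a constant. Clipping at level $W$ has bias of order $1/W$. A policy that combines all $n$ rewards can be misled by biases of order $n^{-1/2}$, which suggests $W\approx\sqrt n$. Restoring a constant sub-Gaussian parameter through Hoeffding's lemma then takes $M\approx W^2$ pulls, and the regret is $T^{3/4}$.

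We will reduce the cost to $M\approx W$. First we show that a polynomial cost is unavoidable, even for policies designed for the class.

## 3 Lower Bound

**Theorem 2.** *For every $\beta\in[0,1]$ there is a class $\mathcal F_\beta$ such that $\mathsf{Reg}_T(\mathcal F_\beta,\mathsf G)=O(T^\beta\log^2T)$ and, for every $p\ge2$,*
$$\mathsf{Reg}_T(\mathcal F_\beta,p)=\Omega\big(T^{\gamma(\beta,p)}/\sqrt{\log T}\big).$$

### 3.1 Proof Overview

We first build a family that is hard at one horizon.

**Definition 1 (Family $\mathcal B_{n,\Delta,\epsilon}$).** Let $n\ge2^{24}$ and $b=200\sqrt{(\log n)/n}$, so that $b\le1/4$. Let $\Delta\in[2b,1]$, $\epsilon\in(0,1]$ and $r=b/\Delta\le1/2$. There are $n$ *probe arms*. Probe $i$ has a hidden type $\theta_i$, which determines its mean and a weight $w_i$.

| Type | Prior probability | Mean | Weight $w_i$ |
|---|---|---|---|
| marked | $r^2$ | $-\Delta$ | $1/r$ |
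| decoy | $1/2$ | $0$ | $-2$ |
| plain | $1/2-r^2$ | $0$ | $(1-r)/(1/2-r^2)$ |

There is also an *answer arm* for each $y\in\{-1,1\}^n$. It is *live* if $\sum_iy_iw_i\ge nb/6$. Live arms have mean $\epsilon$, and the other answer arms have mean $-1$.

Call $\theta$ *typical* if the number of marked probes lies in $[nr^2/2,\,2nr^2]$. The family consists of the mean functions of all typical $\theta$.

**Lemma 1.** *The family $\mathcal B=\mathcal B_{n,\Delta,\epsilon}$ has the following properties.*

*(a) Under Gaussian noise, pull each probe once and let $y_i$ be minus the sign of its reward. This has regret at most $n\epsilon+2nb^2/\Delta$, and $y$ is live with probability at least $3/4$.*

*(b) There is $c_\psi>0$, depending only on $\psi$, such that $\mathsf{Reg}_T(\mathcal B,\psi)\ge\epsilon T/2$ whenever*
$$T\le c_\psi\, n\min\{1/\Delta,\ H(1/(4b))\}.$$
*This remains true after adding arms whose means are nonpositive and independent of $\theta$.*

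Under Gaussian noise, decoys look exactly like plain probes and do no harm. In the hard instance, the rewards of a decoy are shifted down by $b$, and rare upward jumps restore the mean to zero. An answer that responds to the marked probes then also responds to the decoys. The weights are chosen so that the two responses cancel to first order.

The agent can break the cancellation by seeing jumps, which takes about $H(1/(4b))$ pulls per probe on average. It can also use second-order differences between the shifts, which takes about $1/\Delta$ pulls per probe. These two options give the two branches of $\gamma$. Theorem 2 follows by combining families of all sizes $n=2^k$ into one class (Appendix B).

## 4 Bernoulli Factory Based Algorithm

Fix $n\ge3$. Let $R=\mathsf{Reg}_n(\mathcal F,\mathsf G)+1$, and let $\pi$ be an $n$-round policy whose Gaussian regret is at most $R$ for every $f\in\mathcal F$. A *$q$-coin* shows heads with probability $q$.

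We use two subroutines from Appendix A. Fact 1 multiplies the bias of a coin by a given factor, at a cost linear in that factor. Lemma 2 turns a $(\frac12+\frac\mu{12})$-coin into an exact sample from $N(\mu,1)$, at constant expected cost.

> **Algorithm 1: Clip-and-Simulate**
>
> Set $W=H(\sqrt{n\log n})+6$. For $t=1,\dots,n$:
> 1. Obtain $a_t$ from $\pi$. For a reward $Y$ of this arm, let $Y_\pm=\min\{\max\{\pm Y,0\},W\}$ and $\mu_\pm=\mathbf EY_\pm$.
> 2. To flip a $(\mu_\pm/W)$-coin, pull $a_t$ and declare heads with probability $Y_\pm/W$. Use Fact 1 to obtain $(\mu_\pm/6)$-coins.
> 3. Choosing uniformly between the first of these coins and the complement of the second gives a $(\frac12+\frac{\mu_+-\mu_-}{12})$-coin. Use Lemma 2 to draw $X_t\sim N(\mu_+-\mu_-,1)$, and give $X_t$ to $\pi$.
> 4. Pull $a_t$ another $\lceil T/n\rceil$ times.
>
> Halt as soon as $T$ pulls have been made.

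**Theorem 3.** *There is a universal constant $C$ such that, for every $\mathcal F$, $T$ and $n\ge3$,*
$$\mathsf{Reg}_T(\mathcal F,\psi)\le CR\,\Big(H\big(\sqrt{n\log n}\big)+\frac Tn\Big).$$

The cost is linear in $W$ because $\mu_+$ and $\mu_-$ are at most 3, however large $W$ is. The proof is in Appendix C.

## 5 Performance with Constraints on Regret and Noise

### 5.1 Small Gaussian Regret

If $R$ is small, most arms chosen by $\pi$ have nearly the same mean. We can estimate this common value, which we call the *centre*, and use it for every arm that appears close to it. A resolution of about $1/R$ then suffices in place of $n^{-1/2}$.

The difficulty is that $\pi$ has small regret only in expectation. In a bad run, simulation errors accumulate and may cause further regret. We prevent this with a random alarm whose probability tracks the squared simulation error.

Assume the variance is at most one, and let $\ell=1+\log n$. Let $2^K$ be the smallest power of two that is at least $C_0\ell^2R$, where $C_0\ge9$ is a universal constant fixed in the proof. Set
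$$\eta=2^{-K},\qquad K'=K+\lceil\log_2n\rceil,\qquad \delta=\frac1{8Kn}.$$
Let $\mathsf{Est}_j(a)$ be the median of $\lceil8\log(1/\delta)\rceil$ averages, each of $4^{j+1}$ fresh pulls of $a$, clipped to $[-1,1]$.

Given an arm $a$ and a centre $c\in[-1,1]$, define $Z_0=0$ and $Z_j=\mathsf{Est}_j(a)$ for $0<j<K$. Define $Z_K$ as $\mathsf{Est}_K(a)$, replaced by $c$ if it lies within $2\eta$ of $c$.

The random variable $V(a,c)$ is generated as follows. Choose $j\in\{1,\dots,K\}$ with probability $2^{-j}$, compute only $Z_j$ and $Z_{j-1}$, and return $2^j(Z_j-Z_{j-1})$ clipped to $[-5,5]$. With the remaining probability, return 0.

> **Algorithm 2: Centre-and-Restart**
>
> Start a fresh copy of $\pi$ and set $c=0$. For $t=1,\dots,n$:
> 1. If $t=2^i+1$ for some $i\ge0$, choose a reference arm uniformly from $a_1,\dots,a_{2^i}$. Pull it $2^{i+K}$ times, and let $c$ be its sample mean clipped to $[-1,1]$.
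> 2. Obtain $a_t$ from $\pi$. To flip a coin, draw a fresh $V(a_t,c)$ and declare heads with probability $\frac12+\frac V{12}$. Use Lemma 2 to draw $X_t\sim N(\mathbf EV(a_t,c),1)$, and give $X_t$ to $\pi$.
> 3. Pull $a_t$ another $\lceil T/n\rceil$ times.
> 4. Independently for $j=K,\dots,K'$, with probability $72\ell\,4^{-j}$, compute $\mathsf{Est}_{j+2}(a_t)$ and raise an alarm if it differs from $c$ by more than $2^{-j-1}$. After an alarm, restart the whole algorithm.
>
> Halt as soon as $T$ pulls have been made in total.

**Theorem 4.** *There is a universal constant $C$ such that, for every $\mathcal F$, $T$, $n\ge3$ and $p\ge2$,*
$$\mathsf{Reg}_T(\mathcal F,p)\le CR\,\Big(R\log^3n+\frac Tn\Big).$$

Taking $n=T$ bounds the regret by $O\big((\mathsf{Reg}_T(\mathcal F,\mathsf G)+1)^2\log^3T\big)$. In particular, polylogarithmic regret stays polylogarithmic.

### 5.2 Light Tails

For light tails, Lemma 1 and Theorem 3 match up to constants.

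**Theorem 5.** *Let $s=1/2$ for sub-Gaussian noise and $s=1$ for sub-exponential noise. Then*
$$\sup_{\mathcal F}\frac{\mathsf{Reg}_T(\mathcal F,\psi)}{\mathsf{Reg}_T(\mathcal F,\mathsf G)+1}=\Theta(\log^sT).$$

It follows that $\mathcal F_{1/2}$ has regret $\tilde O(\sqrt T)$ under arbitrary sub-Gaussian noise. The separation from $T^{2/3}$ therefore does not depend on the agent knowing the light-tailed distribution.

## 6 Conclusion and Future Work

We have determined how much the regret exponent of a structured stochastic bandit can grow when Gaussian noise is replaced by noise with $p\ge2$ moments. The known results in which finite variance preserves the exponent must rely on the structure of their classes.

Our hard classes are built for the purpose, and the result is a worst-case statement. A natural next step is to characterize the classes on which finite variance costs nothing. We have not determined the exponent for $1<p<2$, or the exact logarithmic factors in Theorem 1.

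---

# Supplementary Material

Appendix A collects the simulation and change-of-measure tools. Appendix B proves Lemma 1 and Theorem 2. Appendix C proves Theorems 3 and 4, and then deduces Theorems 1 and 5.

## A Technical Lemmas

**Fact 1 (Huber, 2016).** *For every $A>1$ there is a procedure that, given flips of a $q$-coin with unknown $q\le1/(2A)$, outputs one flip of an $Aq$-coin. It uses at most $19A$ flips in expectation.*

When we compose procedures, every call uses fresh randomness, and whether a call is made depends only on the past. Bounds on expected costs therefore multiply.

**Lemma 2 (Gaussian from a coin).** *Given flips of a $q$-coin with unknown $q\in[0,1]$, one can sample exactly from $N(12q-6,1)$ using at most 432 flips in expectation.*

*Proof.* Write $x_+=\max\{x,0\}$. Propose $x$ from the density $Z^{-1}e^{-x^2/2+x_+}$, where $Z$ is the normalizing constant, and make a Poisson$(|x|)$ number of flips. Accept if $x>0$ and all flips are heads, or if $x\le0$ and all flips are tails. Otherwise propose again.

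In both cases $x$ is accepted with probability $e^{qx-x_+}$. The accepted value therefore has law $N(q,1)$, and a proposal succeeds with probability $\sqrt{2\pi}\,e^{q^2/2}/Z$. With $G\sim N(0,1)$, the expected total number of flips is
$$e^{-q^2/2}\,\mathbf E\big[|G|e^{G_+}\big]\le\big(\mathbf Ee^{2G_+}\big)^{1/2}\le(1/2+e^2)^{1/2}<3.$$
Add 144 independent outputs, divide by 12, and subtract 6. ∎

**Lemma 3 (Response to a shift).** *Consider a policy with a finite horizon. Let $\mathbf E^u$ denote expectation when one fixed arm has rewards $N(-u,\sigma^2)$ and the rest of the environment does not depend on $u$. Let $N$ be the number of pulls of this arm. For every function $z\in[-1,1]$ of the transcript, there is a number $\lambda$ such that, for all $u$,*
$$|\mathbf E^uz-\mathbf E^0z-\lambda u|\le u^2\,\mathbf E^0N/\sigma^2.$$

*Proof.* Let $S$ be the sum of the rewards from this arm. The likelihood ratio of the transcript is
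$$\Lambda=\exp\big(-uS/\sigma^2-u^2N/(2\sigma^2)\big).$$
We have $\mathbf E^0\Lambda=1$ and $\mathbf E^0S=0$. Hence the nonnegative variable $\Lambda-1-\log\Lambda$ has mean $u^2\mathbf E^0N/(2\sigma^2)$ under $\mathbf E^0$. By the triangle inequality,
$$\mathbf E^0\big|\Lambda-1+uS/\sigma^2\big|\le u^2\mathbf E^0N/\sigma^2.$$
Since $\mathbf E^uz-\mathbf E^0z=\mathbf E^0[z(\Lambda-1)]$, the claim holds with $\lambda=-\mathbf E^0[zS]/\sigma^2$. ∎

For the next lemma, a *run* of $\pi$ has at most $n$ rounds. In round $t$, a centre $c_t$ is drawn from a law that depends only on earlier arms and centres. The policy $\pi$, which does not see the centres, chooses $a_t$ and receives $X_t\sim N(f(a_t)+b_t,1)$. Then, conditionally independently, the run is stopped with probability $\alpha_t$. Both $b_t$ and $\alpha_t$ are functions of $(a_t,c_t)$. Let $I_t$ indicate that the run reaches round $t$.

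**Lemma 4 (Regret under biased rewards).** *If $\frac12b_t^2\log n\le\alpha_t+2/n$ always holds, then*
$$\mathbf E\sum_{t\le n}I_t\,g(a_t)\le e^3R.$$

*Proof.* Let $P$ be the law of the process with the same rule for centres, but with no bias and no stopping. Under $P$, the variables $\zeta_t=X_t-f(a_t)$ are conditionally standard normal, and $\sum_t\mathbf E_P\,g(a_t)\le R$. A change of measure gives $\mathbf E[I_tg(a_t)]=\mathbf E_P[U_tg(a_t)]$, where
$$U_t=\prod_{s<t}(1-\alpha_s)\exp(b_s\zeta_s-b_s^2/2).$$
Recall that $\ell=1+\log n$. The $\ell$-th power of factor $s$ has conditional mean
$$(1-\alpha_s)^\ell e^{\ell(\ell-1)b_s^2/2}\le\exp\big(\ell(\tfrac12b_s^2\log n-\alpha_s)\big)\le e^{2\ell/n}.$$
Thus $\mathbf E_PU_t^\ell\le e^{2\ell}$. By Hölder's inequality, together with $g\le2$ and $R\ge1$,
$$\sum_t\mathbf E_P[U_tg(a_t)]\le\Big(\sum_t\mathbf E_P[U_t^\ell g(a_t)]\Big)^{1/\ell}\Big(\sum_t\mathbf E_P\,g(a_t)\Big)^{1-1/\ell}\le(2n)^{1/\ell}e^2R\le e^3R.\qquad∎$$

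## B Proof of Lower Bound

Since $r\le1/2$, the plain type has prior probability at least $1/4$ and weight in $[0,2]$. Hence $|w_i|\le1/r$ always, and $\mathbf Ew_i^2\le5$ under the prior.

**Proof of Lemma 1(a).** Fix a typical $\theta$. The signs $y_i$ are independent. Unmarked probes have $\mathbf Ey_i=0$. Marked probes have $\mathbf Ey_i=2\Phi(\Delta)-1\ge2\Delta/3$, where $\Phi$ is the standard normal distribution function. Therefore
$$\mathbf E\sum_iy_iw_i\ge\frac{nr^2}2\cdot\frac1r\cdot\frac{2\Delta}3=\frac{nb}3,\qquad \operatorname{Var}\sum_iy_iw_i\le\sum_iw_i^2\le6n.$$
By Chebyshev's inequality, $y$ fails to be live with probability at most $216/(nb^2)\le1/4$. In particular, a live arm exists and $\sup f=\epsilon$. The gaps of the probes sum to at most $n\epsilon+2nr^2\Delta=n\epsilon+2nb^2/\Delta$. ∎

**Proof of Lemma 1(b).**

*The noise.* Let $G\sim N(0,1)$. Choose $\sigma\in(0,1]$, depending only on $\psi$, such that $\mathbf E\psi(2\sigma|G|)\le1$. Let $J=\frac12H(1/(4b))$, so that $J\ge1/2\ge b$.

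Plain and marked probes have noise $\sigma G$. Decoys have noise
$$\xi=\sigma G+JB-b,\qquad B\sim\mathrm{Bernoulli}(b/J)\ \text{ independent of }G.$$
All other arms are noiseless. The decoy noise has mean zero, and by convexity
$$\mathbf E\psi(|\xi|)\le\frac12+\frac12\Big(\frac bJ\,\psi(2J)+\psi(2b)\Big)\le\frac12+\frac12\Big(\frac12+2b\Big)\le1.$$
So the noise is admissible. Put $M=\min\{1/\Delta,2J\}$ and $c_\psi=\sigma^2/1536$, and assume $T\le c_\psi nM$.

*The null process.* Fix a policy and draw the types independently from the prior. In the *null process*, the probes behave as above, but every answer arm returns $-1$. The null and real processes can be coupled to agree until a live arm is first chosen. It therefore suffices to bound the probability of choosing a live arm in the null process.

Let $D$ be the full null transcript, including the policy's random seed. The likelihood of $D$ factors over the probes, so the types are independent given $D$. Write $m_i=\mathbf E[w_i\mid D]$, and let $N_i$ be the number of pulls of probe $i$.

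*The posterior means are small.* Fix $i$ and let $z=\operatorname{sign}(m_i)$, regarded as a fixed function of $D$. Let $\mathbf E^u$ denote expectation when probe $i$ has rewards $N(-u,\sigma^2)$ and the other types follow the prior. Let $\mathbf E^{\rm dec}$ denote expectation given that $i$ is a decoy.

The products of prior probability and weight are $r$, $-1$ and $1-r$ for the three types. Hence
$$\mathbf E|m_i|=\mathbf E[zw_i]=r(\mathbf E^\Delta z-\mathbf E^0z)-(\mathbf E^{\rm dec}z-\mathbf E^0z).$$
A decoy can be coupled with an $N(-b,\sigma^2)$ arm until its first jump. The expected number of jumps is $(b/J)\mathbf E^{\rm dec}N_i$, so
$$|\mathbf E^{\rm dec}z-\mathbf E^bz|\le2(b/J)\,\mathbf E^{\rm dec}N_i.$$
Apply Lemma 3 with $u=\Delta$ and with $u=b$. The linear terms cancel because $r\Delta=b$, which leaves
$$\mathbf E|m_i|\le\frac{r\Delta^2+b^2}{\sigma^2}\,\mathbf E^0N_i+\frac{2b}J\,\mathbf E^{\rm dec}N_i.$$
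The prior probabilities give $\mathbf E^0N_i\le4\mathbf EN_i$ and $\mathbf E^{\rm dec}N_i\le2\mathbf EN_i$. Also $r\Delta^2+b^2\le2b\Delta$. Summing over $i$,
$$\mathbf E\sum_i|m_i|\le bT\Big(\frac{8\Delta}{\sigma^2}+\frac4J\Big)\le\frac{16\,bT}{\sigma^2M}\le\frac{nb}{96}.$$

*No chosen answer is live.* By Markov's inequality, each of the following fails with probability at most $1/8$:
$$\sum_i|m_i|\le\frac{nb}{12},\qquad\sum_i\mathbf E[w_i^2\mid D]\le40n. \tag{2}$$
Condition on a transcript that satisfies (2). This fixes the answer arms that were chosen. If such an arm $y$ is live, then
$$\sum_iy_i(w_i-m_i)\ge v,\qquad\text{where } v=nb/12.$$
The summands are conditionally independent and centred. They are bounded by $2/r$, and their variances sum to at most $40n$. Since $v/r=n\Delta/12\le n/12$, Bernstein's inequality bounds the probability by
$$\exp\Big(-\frac{v^2}{80n+4v/(3r)}\Big)\le\exp\Big(-\frac{nb^2}{144\cdot81}\Big)\le n^{-3}.$$
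At most $T\le n/(2b)\le n^{3/2}$ arms are chosen. The conditional probability that any of them is live is thus at most $1/8$.

*Conclusion.* By Chebyshev's inequality, $\theta$ is atypical with probability at most $4/(nr^2)\le4/(nb^2)\le1/8$. So with probability at least $1/2$, $\theta$ is typical and no live arm is pulled. On this event every pull has gap at least $\epsilon$. Some typical $\theta$ therefore gives regret at least $\epsilon T/2$.

Additional noiseless arms with fixed nonpositive means reveal nothing about $\theta$ and have gap at least $\epsilon$. They do not affect the argument. ∎

**A Gaussian policy for $\mathcal B_{n,\Delta,\epsilon}$.** To *test* an arm, pull it $\lceil16\log T\rceil$ times and accept if the average exceeds $-1/2$. For an arm whose mean is either $-1$ or nonnegative, the test errs with probability at most $T^{-2}$. At most $T$ tests are started, so test errors contribute at most 2 to the regret.

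Repeat the procedure of Lemma 1(a), test each resulting answer, and commit to the first one accepted. The expected number of attempts until a live answer is at most $4/3$. Since $nb^2=O(\log n)$,
$$\mathsf{Reg}_T(\mathcal B_{n,\Delta,\epsilon},\mathsf G)=O\Big(n\epsilon+\frac{\log n}\Delta+\log T\Big). \tag{3}$$

**Proof of Theorem 2.** For $k\ge24$, let $\mathcal B_k$ be the family with
$$n=2^k,\qquad\Delta=\max\{n^{-\beta},2b\},\qquad\epsilon=n^{\beta-1}.$$
The arms of $\mathcal F_\beta$ are disjoint copies of the arms of all the $\mathcal B_k$, one *label arm* for each $k$, and one *safe arm*. A function in $\mathcal F_\beta$ is specified by an index $k$ and a member of $\mathcal B_k$. It agrees with that member on the arms of $\mathcal B_k$. It equals 0 on the safe arm and on label $k$, and equals $-1$ everywhere else.

*Gaussian noise.* Test every label $k$ with $2^k\le T$, at cost $O(\log^2T)$. If one is accepted, run the policy above on that family. Otherwise pull the safe arm until the end. Test errors again contribute at most 2.

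If the true index has $2^k\le T$, then (3) bounds the remaining regret by $O(T^\beta\log T)$. If $2^k>T$, the safe arm has total regret at most $T\,2^{k(\beta-1)}\le T^\beta$.

*Bounded $p$-th moment.* Since $p\ge2$,
$$\min\{1/\Delta,\ H(1/(4b))\}=\min\big\{n^\beta,\ (2b)^{-1},\ (4b)^{-1/(p-1)}\big\}=\Omega\big(n^\kappa/\sqrt{\log n}\big).$$
So Lemma 1(b) applies to $\mathcal B_k$ whenever $T\le c\,n^{1+\kappa}/\sqrt{\log n}$, where $c>0$ depends only on $p$. Choose the smallest such $k$. Then $n^{1+\kappa}=O(T\sqrt{\log T})$, and
$$\mathsf{Reg}_T(\mathcal F_\beta,p)\ge\tfrac12Tn^{\beta-1}=\Omega\Big(T^{1-\frac{1-\beta}{1+\kappa}}\big/\sqrt{\log T}\Big).$$
The exponent equals $\gamma(\beta,p)$. ∎

## C Performance of Algorithms

Gaps are nonnegative, so we may bound the regret as if the algorithms did not halt at time $T$. In both algorithms, a run that completes $n$ rounds makes at least $T$ pulls.

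**Proof of Theorem 3.** Let $x=\sqrt{n\log n}$. By (1), $\mu_\pm\le\mathbf E|Y|\le3$. Thus Fact 1 applies with $A=W/6>1$. Together with Lemma 2, it shows that round $t$ uses $O(H(x)+T/n)$ pulls in conditional expectation, all on $a_t$.

The bias $b_t=\mu_+-\mu_--f(a_t)$ satisfies
$$|b_t|\le\mathbf E\max\{|Y|-W,0\}\le\mathbf E\big[|\xi|\mathbf 1\{|\xi|>H(x)\}\big]\le1/x.$$
Hence $\frac12b_t^2\log n\le1/(2n)$. Lemma 4, with $\alpha_t=0$ and a constant centre, gives $\mathbf E\sum_tg(a_t)\le e^3R$. Multiplying by the bound on pulls per round proves the theorem. ∎

**Proof of Theorem 4.** The variance is at most one because $p\ge2$. Since $R\le2n+1$, both $K$ and $\log(1/\delta)$ are $O(\ell)$. Also $72\ell\,4^{-K}\le1$, so the probabilities in Step 4 are valid.

Call $\mathsf{Est}_j(a)$ *accurate* if it is within $2^{-j}$ of $f(a)$. By Chebyshev's inequality, each of its averages is this close with probability at least $3/4$. By Hoeffding's inequality, the estimate is accurate with probability at least $1-\delta$. It uses $O(4^j\ell)$ pulls.

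Consider a round with arm $a_t$ and centre $c_t$. Write
$$\mu=f(a_t),\qquad d_t=\min\{|\mu-c_t|,\eta\}.$$

*Bias.* Suppose the estimate defining $Z_K$ is accurate. If $|\mu-c_t|\le\eta$, then $Z_K=c_t$. In every case $|Z_K-\mu|\le3\eta$. Thus $|Z_K-\mu|\le3d_t$. Allowing for inaccuracy gives $|\mathbf EZ_K-\mu|\le3d_t+2\delta$.

If the estimates used at level $j$ are accurate, then $|Z_j-\mu|\le3\cdot2^{-j}$ and $|Z_{j-1}-\mu|\le2\cdot2^{-j}$. In that case $V$ is not clipped. Otherwise, which has probability at most $2\delta$, clipping changes $V$ by at most $2^{j+1}$.

Without clipping, the mean of $V$ telescopes to $\mathbf EZ_K$. So $b_t=\mathbf EV-\mu$ satisfies
$$|b_t|\le3d_t+(4K+2)\delta\le3d_t+1/n. \tag{4}$$

*Alarm probability.* Let $\alpha_t$ be the conditional probability of an alarm in this round.

If $d_t\ge2^{-K'}$, choose $j\in[K,K']$ with $d_t/2<2^{-j}\le d_t$. An accurate $\mathsf{Est}_{j+2}$ is at distance at least $\frac34 2^{-j}$ from $c_t$, so it raises the alarm. Hence $\alpha_t\ge72\ell\,4^{-j}(1-\delta)\ge9\ell d_t^2$. If instead $d_t<2^{-K'}$, then $9\ell d_t^2\le n^{-2}$.

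Conversely, an accurate estimate at level $j\ge K$ raises the alarm only if $|\mu-c_t|>2^{-j-2}$, which implies $2^{-j}\le4d_t$. Over these levels, $\sum_j4^{-j}\le22d_t^2$. Inaccurate estimates contribute at most $\delta\sum_{j\ge K}72\ell\,4^{-j}\le2\delta$. Therefore
$$9\ell d_t^2-n^{-2}\le\alpha_t\le1584\,\ell d_t^2+2\delta. \tag{5}$$

*Regret of the simulated policy.* By (4) and (5),
$$\tfrac12b_t^2\log n\le9\ell d_t^2+\ell/n^2\le\alpha_t+2/n.$$
Step 4 uses fresh pulls, so Lemma 4 applies to a single run. With $Q=\mathbf E\sum_tI_tg(a_t)$, it gives $Q\le e^3R$.

*Probability of a restart.* Rounds $2^i+1,\dots,\min\{2^{i+1},n\}$ form epoch $i$, and there are at most $2\ell$ epochs. Let $a'_i$ be the reference arm of epoch $i$. It is chosen uniformly from the first $2^i$ rounds, so
$$\mathbf E\big[I_{2^i+1}\,2^ig(a'_i)\big]=\mathbf E\Big[I_{2^i+1}\sum_{s\le2^i}g(a_s)\Big]\le Q. \tag{6}$$
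For $t$ in epoch $i$, we have $|f(a_t)-f(a'_i)|\le g(a_t)+g(a'_i)$. Using $\min\{u,\eta\}^2\le\eta u$ for $u\ge0$, we obtain
$$d_t^2\le2\eta\big(g(a_t)+g(a'_i)\big)+2\big(c_t-f(a'_i)\big)^2.$$
Given that the epoch is reached and given $a'_i$, the last square has mean at most $2^{-i}\eta$. Within the epoch, $I_t\le I_{2^i+1}$. Finally, $d_1\le\eta$. Summing and using (6),
$$\mathbf E\sum_tI_td_t^2\le\eta^2+2\eta(1+2\ell)Q+4\ell\eta=O(\ell\eta R).$$
By (5), the probability that a run ends in an alarm is
$$\mathbf E\sum_tI_t\alpha_t\le O(\ell^2\eta R)+2n\delta\le O(1/C_0)+1/4.$$
The constant in this bound does not depend on $C_0$. Fix $C_0$ so that the bound is at most $1/2$.

*Total regret.* One draw of $V$ uses $\sum_{j\le K}2^{-j}O(4^j\ell)=O(2^K\ell)$ pulls in expectation. By Lemma 2, Step 2 has a cost of the same order. Step 4 uses $O(\ell^3)$ pulls in expectation. By (6), the reference pulls have total expected regret at most $2\ell\,2^KQ$.

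Since $2^K=O(\ell^2R)$, one run has expected regret
$$O\big((2^K\ell+\ell^3+T/n)\,Q\big)=O\big(R(R\ell^3+T/n)\big).$$
Runs are independent and identically distributed, and run $m$ is started with probability at most $2^{-(m-1)}$. The total regret is at most twice this bound. ∎

**Proof of Theorem 1.** Suppose $R=\tilde O(n^\beta)$. Theorems 3 and 4 together give
$$\mathsf{Reg}_T(\mathcal F,p)=\tilde O\big(n^\beta(n^\kappa+T/n)\big).$$
Taking $n=\lceil T^{1/(1+\kappa)}\rceil+2$ yields $\tilde O(T^{\gamma(\beta,p)})$. Theorem 2 supplies the matching class. ∎

**Proof of Theorem 5.** The upper bound is Theorem 3 with $n=T$.

For the lower bound, take $\mathcal B_{n,\Delta,\epsilon}$ with $\epsilon=1$, $\Delta=2b$ and $n=\lceil C_1T/\log^sT\rceil$. We have
$$\min\{1/\Delta,\ H(1/(4b))\}=\Theta(\log^sn).$$
So for a sufficiently large constant $C_1$ and all large $T$, Lemma 1(b) gives regret at least $T/2$. By (3), the Gaussian regret is $O(n+\log T)=O(T/\log^sT)$. The ratio is $\Omega(\log^sT)$. ∎
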